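# SHARP ADAPTIVE INVARIANT DENSITY ESTIMATION FOR PLANAR DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a reversible diffusion in the plane be observed continuously up to time $T$. Its invariant density can be estimated in sup-norm at the rate $\log T/\sqrt T$ with a bandwidth that ignores the smoothness, and bandwidth selection has therefore been considered unnecessary. We determine the minimax risk up to an error of parametric order. Over anisotropic Hölder classes of densities bounded by $M$, it equals $\sqrt{2M/(\pi T)}\,(s^{-1}\log T-\frac34\log\log T+O(1))$, where $s$ is the larger of the two smoothness indices. Near a density with a nondegenerate mode, the coefficient $3/4$ becomes $7/4$ and a term $\sqrt{\log\log T/\pi}$ appears. A single data-driven estimator attains both expansions. The proofs rest on a strong approximation by a logarithmically correlated Gaussian field.

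*MSC2020 subject classifications.* 62M05, 62G07, 62G20, 60G70.

*Key words and phrases.* Ergodic diffusion, exact minimax risk, adaptation, log-correlated field.

## 1. Introduction

The difficulty of estimating the invariant density $\rho$ of a continuously observed diffusion depends strongly on the dimension. On the line, kernel estimators converge at the parametric rate and are efficient in sup-norm [2]. In dimension $d\ge3$, the rates are polynomial and depend on the smoothness [3, 5, 16]. This paper concerns the critical dimension two. We observe a stationary solution of

$$dX_t=b(X_t)\,dt+dW_t,\qquad 0\le t\le T,\tag{1.1}$$

where $W$ is a planar Brownian motion and $b=-\nabla V$, with $V$ normalised so that $\rho=e^{-2V}$. An estimator is judged by its risk

$$\mathcal R_T(\hat\rho,\rho):=\mathbf E_\rho\|\hat\rho-\rho\|_\infty .$$

Strauch [16] showed that the bandwidth $T^{-1/2}$ gives $\mathcal R_T=O(\log T/\sqrt T)$ whatever the anisotropic smoothness, and concluded that data-driven bandwidths are of no use in the plane. We ask whether smoothness really is worthless in this problem and, if it is not, whether it can be exploited without being known.

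*Earlier results.* The pointwise variance bounds behind [16] are due to Dalalyan and Reiß [5]. Dexheimer, Strauch and Trottner [6] extended the bound $O(\log T/\sqrt T)$ to mixing Markov processes. Amorino and Gloter [3] proved that the pointwise rate $\sqrt{\log T/T}$ is optimal in the plane, and they too restrict adaptation to $d\ge3$. We know of no published result on the constant in the planar sup-norm risk, or on terms of lower order.

In classical models, leading constants for sup-norm loss were found by Korostelev [10] and, for densities, by Korostelev and Nussbaum [11]. Adaptation to the smoothness index costs a constant factor in the white noise model [13, 17]. The correction $-\frac34\log\log T$ found below is the one that Bramson and Zeitouni [4] obtained for the maximum of the Gaussian free field. We use Acosta's extension [1] of their theorem. The link between occupation times and the free field is itself classical; see, for example, [7].

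*The diffusion model.* Let $\mathbf s=(s_1,s_2)\in(1,\infty)^2$, which corresponds to $\boldsymbol\beta+\mathbf 1$ in [16], and put

$$s:=\max(s_1,s_2).$$

Let $p_i$ be the largest integer strictly below $s_i$. Write $\|g\|_{\mathbf s}$ for the least $L$ such that, for $i=1,2$, $0\le k\le p_i$ and $t\in\mathbb R$,

$$\|\partial_i^kg\|_\infty\le L,\qquad \|\partial_i^{p_i}g(\cdot+t\mathbf e_i)-\partial_i^{p_i}g\|_\infty\le L|t|^{s_i-p_i}.$$

**Definition 1.1.** The class $\Sigma(A)$ consists of the probability densities $\rho=e^{-2V}$, $V\in C^2(\mathbb R^2)$, such that, with $d\mu=\rho\,dx$ and $b=-\nabla V$:

(M1) $\operatorname{Var}_\mu f\le A\int|\nabla f|^2d\mu$ for all $f\in C_c^\infty(\mathbb R^2)$;

(M2) $|b(x)|\le A(1+|x|)^A$ and $\rho(x)\le Ae^{-|x|/A}$ for all $x$.

Set $\mathbb H=\mathbb H(\mathbf s,L,A):=\{\rho\in\Sigma(A):\|\rho\|_{\mathbf s}\le L\}$. An *inner point* of $\mathbb H$ is an element of $\mathbb H(\mathbf s,L_0,A_0)$ for some $L_0<L$ and $A_0<A$.

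For $\rho\in\Sigma(A)$, equation (1.1) has a unique nonexplosive solution, and it is reversible with respect to $\mu$.

*The family of estimators.* Throughout,

$$\ell:=\log T,\qquad \varepsilon:=e^{-\sqrt\ell},\qquad n:=\lfloor \ell/2-\sqrt\ell\rfloor,\qquad D:=[-\ell^2,\ell^2]^2,$$

so that $e^n\le\varepsilon\sqrt T$. Fix a smooth even function $\chi$ which is nonincreasing on $\mathbb R_+$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_j:=\chi(e^{-j}\cdot)$, and define kernels through their Fourier transforms,

$$\mathcal F\Phi_j:=\chi_j\otimes\chi_j,\qquad \mathcal FK_j:=\chi_j\otimes\chi_n+\chi_n\otimes\chi_j-\chi_j\otimes\chi_j .$$

The candidate estimators are

$$\hat\rho_j(x):=\frac1T\int_0^TK_j(x-X_t)\,dt,\qquad 0\le j\le n.\tag{1.2}$$

This way of combining two kernels comes from the theory of anisotropic adaptation; see [14] and Section 3.1 of [16]. In the plane it has a special advantage. The bias of $\hat\rho_j$ is governed by the smoother direction, while its variance exceeds that of the isotropic estimator by only $O(1/T)$. One tuning parameter therefore suffices.

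*Summary of the results.* For $L$ and $A$ large enough, we prove that

$$\inf_{\hat\rho}\sup_{\rho\in\mathbb H,\ \|\rho\|_\infty\le M}\mathcal R_T(\hat\rho,\rho)=\sqrt{\frac{2M}{\pi T}}\Big(\frac{\log T}s-\frac34\log\log T+O(1)\Big).\tag{1.3}$$

On shrinking neighbourhoods of a density with one nondegenerate mode of height $M$, the minimax risk is instead

$$\sqrt{\frac{2M}{\pi T}}\Big(\frac{\log T}s-\frac74\log\log T+\sqrt{\frac{\log\log T}\pi}+O(1)\Big).\tag{1.4}$$

One estimator, which uses none of $\mathbf s,L,A,M$, attains both expansions. In contrast, the estimator $\hat\rho_n$, whose bandwidth is $T^{-1/2+o(1)}$, loses the factor $s$.

*Plan of the paper.* Section 2 collects bounds for additive functionals and Gaussian fields. Section 3 contains the selection rule, the Gaussian approximation and the precise statements. The approximation, the upper bounds and the lower bounds are proved in Appendices A, B and C.

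## 2. Preliminaries

Constants $c,C>0$ may depend on $\chi$, on the parameters of the class and on the fixed density $\rho_0$ of Section 3.3. They do not depend on $\rho$ or on $T$, which is always taken large. We write $\|f\|_Q:=\sup_Q|f|$.

### 2.1. Additive functionals

Let $g$ be bounded, and let $\mathsf v(g)$ be the asymptotic variance of $t^{-1/2}\int_0^tg(X_u)\,du$. Under (M1), Lezaud's inequality [15] gives, for all $t,r>0$,

$$\mathbf P\Big(\Big|\frac1t\int_0^tg(X_u)\,du-\mu(g)\Big|>r\Big)\le2\exp\Big(-\frac{tr^2}{2(\mathsf v(g)+C\|g\|_\infty r)}\Big).$$

**Lemma 2.1.** *For $\rho\in\Sigma(A)$, $p\ge2$ and $t\le T$,*

$$\Big\|T^{-1/2}\int_0^t\big(g(X_u)-\mu(g)\big)du\Big\|_{L^p(\mathbf P)}\le Cp\big(\|g\rho^{1/4}\|_{L^{4/3}(dx)}+T^{-1/2}\|g\|_\infty\big).$$

*Proof.* By reversibility,

$$\mathsf v(g)^{1/2}=2\sup\Big\{\operatorname{Cov}_\mu(g,f):f\in C_c^\infty,\ \int|\nabla f|^2d\mu\le1\Big\}.$$

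For such $f$, put $F:=(f-\mu(f))\rho^{3/4}$. Then $\nabla F=\rho^{3/4}\nabla f+\frac32bF$. Since $\rho$ and $|b|\rho^{1/4}$ are bounded, (M1) gives $\|F\|_{H^1(\mathbb R^2)}\le C$, and hence $\|F\|_{L^4}\le C$. Therefore $\operatorname{Cov}_\mu(g,f)=\int g\rho^{1/4}F\le C\|g\rho^{1/4}\|_{L^{4/3}}$. Now integrate Lezaud's inequality. ∎

**Remark 2.2.** We do not impose the Nash inequality (NI) of [16]. Testing it on $g((\cdot-x)/\delta)$ and letting $\delta\to0$ gives $\inf\rho>0$, so in that unweighted form it cannot hold for a positive continuous probability density on $\mathbb R^2$. Definition 1.1 covers the potentials of [5] and the densities proportional to $\exp(-(1+|x|^2)^{\alpha/2})$, $\alpha\ge1$.

Introduce the pilot process

$$\lambda_t(y):=\frac1T\int_0^t\Phi_{n+2}(y-X_u)\,du,\qquad t\le T.$$

Let $\mathcal V$ be the space of real Schwartz vector fields with spectrum in $[-2e^n,2e^n]^2$. For $F\in\mathcal V$ we have $|F|^2*\Phi_{n+2}=|F|^2$, and so

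$$\frac1T\int_0^t|F(X_u)|^2du=\int|F|^2\lambda_t\,dy.\tag{2.1}$$

**Lemma 2.3.** *For $\rho\in\Sigma(A)$, the event $\Omega:=\{\sup_{t\le T}\|\lambda_t-(t/T)\rho\|_\infty<\varepsilon\}$ satisfies $\mathbf P(\Omega^c)\le T^{-10}$.*

*Proof.* Lemma 2.1 with $p=\ell$ gives $\|\lambda_t(y)-\mathbf E\lambda_t(y)\|_{L^p}\le C\ell\varepsilon^2$. A deviation larger than $\varepsilon/2$ thus has probability at most $(C\ell\varepsilon)^\ell$, which is smaller than any power of $T$. Since $\nabla\rho=2b\rho$ is bounded, $|\mathbf E\lambda_t-(t/T)\rho|\le Ce^{-n}$.

The map $(t,y)\mapsto\lambda_t(y)$ is $CT^{3/2}$-Lipschitz, so a union bound over a grid of mesh $T^{-2}$ handles $|y|\le T^{12}$. For $|y|>T^{12}$ we have $\rho(y)<\varepsilon/2$, and the supremum of $|\lambda_t(y)|$ over these $y$ and all $t$ has expectation at most

$$Ce^{2n}\big(T^{-12}+\mu(|x|>T^{12}/2)\big)\le CT^{-11}.$$

Markov's inequality completes the proof. ∎

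### 2.2. Logarithmically correlated fields

Put $m(t):=2t-\frac34\log t$.

**Lemma 2.4** (Theorem 1.1 in [1]). *Let $Y$ be a continuous centred Gaussian field on $[0,1]^2$ such that, for all $x,y$,*

$$\Big|\operatorname{Cov}(Y(x),Y(y))-\min\Big(t,\log\frac1{|x-y|}\Big)\Big|\le C_Y,\qquad \mathbf E(Y(x)-Y(y))^2\le C_Ye^t|x-y|.$$

*There are $c,C,t_0$, depending only on $C_Y$, such that $\mathbf P(|\max Y-m(t)|\ge r)\le Ce^{-cr}$ for all $t\ge t_0$ and $r\ge0$.*

A field on an arbitrary square is said to have *depth* $t$ if, after rescaling to $[0,1]^2$, it satisfies these hypotheses with $C_Y\le C$.

Let $u_j$ be the Schwartz solution of $u_j-\frac12\Delta u_j=K_j$. Given an $\mathbb R^2$-valued white noise $B$ on the plane, define

$$Z_j(x):=\sqrt{\pi/2}\int\nabla u_j(y-x)\cdot B(dy).\tag{2.2}$$

These fields are jointly stationary. The cross-spectral density of $Z_i$ and $Z_j$ is $q\,\mathcal FK_i\,\mathcal FK_j$, where

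$$q(\omega):=\frac{|\omega|^2}{2\pi(2+|\omega|^2)^2}.$$

In particular, the variances

$$v_{i,j}:=\operatorname{Var}\big(Z_j(x)-Z_i(x)\big)=\int q\,(\mathcal FK_j-\mathcal FK_i)^2\,d\omega$$

are known numbers.

**Lemma 2.5.** *Let $0\le i\le j\le n$.*

(a) $\operatorname{Cov}(Z_i(x),Z_j(y))=\min\big(i,\log_+(1/|x-y|)\big)+O(1)$.

(b) $\mathbf E(Z_j(x)-Z_j(y))^2\le Ce^j|x-y|$. *Consequently, on a square of side $\delta e^{-j}$, the expected maxima of $Z_j$ and of $Z_j-Z_i$ are at most $C\sqrt\delta$.*

(c) *If $i<j$, then $c\le v_{i,j}=j-i+O(1)$, and the covariance of $Z_j-Z_i$ at distance $r$ is at most $Ce^{-i}/r$ in absolute value.*

*Proof.* The multiplier $\mathcal FK_j$ takes values in $[0,1]$. It equals $1$ on the disc $|\omega|\le e^j$ and vanishes outside the cross $\min(|\omega_1|,|\omega_2|)\le2e^j$. Every circle about the origin meets this cross in length at most $Ce^j$, and $q(\omega)\le|\omega|^{-2}$. The part of the cross outside the disc therefore has bounded $q$-mass.

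It follows that the covariance in (a) is

$$\int_0^{e^i}\frac{r^3}{(2+r^2)^2}\,\mathrm J_0(r|x-y|)\,dr+O(1).$$

The Bessel function satisfies $\mathrm J_0(t)=1+O(t^2)$ and $\mathrm J_0(t)=O(t^{-1/2})$, which gives (a).

The second moment in (b) is at most $C\int_0^\infty\min(1,r^2|x-y|^2)e^jr^{-2}dr\le Ce^j|x-y|$. The bounds on the maxima follow from Dudley's entropy bound.

In (c), the expansion of $v_{i,j}$ follows from (a). The lower bound holds because $\mathcal FK_j-\mathcal FK_i=1$ on $[2e^i,e^{i+1}]^2$. Finally, $q(\mathcal FK_j-\mathcal FK_i)^2$ vanishes for $|\omega|\le e^i$. By the first paragraph, its gradient has $L^1$-norm at most $Ce^{-i}$. One integration by parts finishes the proof. ∎

## 3. Adaptive estimation of the invariant density in the plane

### 3.1. Selection rule

Set

$$w:=\ell^{1/4},\qquad \mathcal J:=\mathbb Z\cap[\ell^{3/4},n],\qquad \hat\sigma:=\sqrt{2(\lambda_T)_+/\pi},\qquad \kappa_{j,j'}:=\sqrt{2v_{j,j'}(2j'+w)}.$$

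Let $\hat\jmath$ be the smallest $j\in\mathcal J$ such that

$$\sqrt T\,|\hat\rho_j(x)-\hat\rho_{j'}(x)|\le\hat\sigma(x)\kappa_{j,j'}+3\qquad\text{for all }x\in D\text{ and }j<j'\le n.\tag{3.1}$$

The adaptive estimator is $\hat\rho^\star:=\hat\rho_{\hat\jmath}\mathbf 1_D$.

**Remark 3.1.** This is Lepski's rule [12] with a sharp threshold. Its usual analysis by the triangle inequality loses a constant factor, so a different argument is needed. A bias which passes (3.1) can be large only in few places, since otherwise the noise would push it over the threshold somewhere. Over those few places, the stochastic error of $\hat\rho_j$ stays well below its global maximum. Appendix B shows that the second effect outweighs the first.

### 3.2. Gaussian approximation of the estimators

The analysis rests on the following coupling, which needs no Hölder condition. Put $\sigma:=\sqrt{2(\rho+\varepsilon)/\pi}$.

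**Proposition 3.2.** *Let $\rho\in\Sigma(A)$. On an extension of the probability space, there is a white noise $B$ such that the fields (2.2) satisfy*

$$\sqrt T(\hat\rho_j-K_j*\rho)=\sigma Z_j+r_j,\qquad 0\le j\le n,$$

*where*

$$\mathbf E\max_{j\le n}\|r_j\|_D^2\le C,\qquad \mathbf E\max_{j,j'\in\mathcal J}\|r_j-r_{j'}\|_D\le\varepsilon^{1/3}.$$

### 3.3. Main results

**Theorem 3.3.** *Suppose that $\mathbb H$ has an inner point $\rho_0\le M$ which equals $M$ near some point $x_0$. Let $\mathbb F_T:=\{\rho\in\mathbb H:\|\rho\|_\infty\le M\}$. Then, as $T\to\infty$, both*

$$\inf_{\hat\rho}\sup_{\rho\in\mathbb F_T}\mathcal R_T(\hat\rho,\rho)\qquad\text{and}\qquad\sup_{\rho\in\mathbb F_T}\mathcal R_T(\hat\rho^\star,\rho)\tag{3.2}$$

*have the expansion (1.3). The infimum is over all estimators.*

For given $\mathbf s$ and $M$, the hypothesis holds as soon as $L$ and $A$ are large. Indeed, take $\rho_0(x)=Me^{-U(|x|/r)}$, where $U$ is smooth, convex, zero on $[0,1]$ and eventually linear with positive slope, and $r$ normalises the mass. This density is log-concave, so it satisfies a Poincaré inequality.

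**Theorem 3.4.** *Let $\rho_0$ be an inner point of $\mathbb H$ which attains its maximum $M$ at a single point $x_0$, with nonsingular Hessian there. Let $\mathbb F_T:=\{\rho\in\mathbb H:\|\rho-\rho_0\|_\infty\le1/\log T\}$. Then both quantities in (3.2) have the expansion (1.4).*

**Remark 3.5.** For fixed $\rho\in\mathbb H$, the bias of $\hat\rho_n$ is $o(T^{-1/2})$. Apply Lemma 2.4 to $Z_n$ on unit squares covering $D$, and on an arbitrarily small fixed square at a mode. Proposition 3.2 then gives

$$\mathbf E\|\hat\rho_n-\rho\|_D\sim\sqrt{2\|\rho\|_\infty/(\pi T)}\,\log T.$$

This is the loss of the factor $s$ mentioned in the Introduction.

The two theorems are proved together. Let $Q_0:=x_0+e^{-j_0}[0,1]^2$. For Theorem 3.3, $j_0\ge1$ is a fixed integer such that $\rho_0=M$ on $Q_0$. For Theorem 3.4, $j_0:=\lceil\frac12\log\ell\rceil$. In both cases,

$$\rho_0\ge M(1-C/\ell)\quad\text{on }Q_0,\tag{3.3}$$

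$$\rho(x)\le M\big\{1+C/\ell-c\min(1,e^{j_0}|x-x_0|/\ell)\big\}\quad\text{for all }\rho\in\mathbb F_T,\ x\in\mathbb R^2.\tag{3.4}$$

In the first case, (3.4) follows from (M2). In the second, use $M-\rho_0(x)\asymp\min(1,|x-x_0|^2)$ and $r/\sqrt\ell\le r^2+1/\ell$.

The brackets in (1.3) and (1.4) are both equal to $\mathfrak m_T+O(1)$, where

$$\mathfrak m_T:=m\big(\ell/(2s)-j_0\big)+\sqrt{2j_0/\pi}.$$

It therefore suffices to prove

$$\sqrt T\sup_{\rho\in\mathbb F_T}\mathcal R_T(\hat\rho^\star,\rho)\le\sqrt{2M/\pi}\;\mathfrak m_T+C,\tag{3.5}$$

$$\sqrt T\inf_{\hat\rho}\sup_{\rho\in\mathbb F_T}\mathcal R_T(\hat\rho,\rho)\ge\sqrt{2M/\pi}\;\mathfrak m_T-C.\tag{3.6}$$

## APPENDIX A: PROOF OF THE GAUSSIAN APPROXIMATION

### A.1. Construction of the noise

We stop a martingale and fill up its bracket with independent noise. This device is due to Dalalyan and Reiß ([5], Section 3.2). Identity (2.1) allows us to apply it without discretising space.

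Let $\tau:=T\wedge\inf\{t:\sup_y(\lambda_t(y)-\rho(y))\ge\varepsilon\}$. Then $\lambda_\tau\le\rho+\varepsilon$, and $\tau=T$ on $\Omega$. With an independent vector white noise $B'$, set

$$\mathbb W(F):=T^{-1/2}\int_0^\tau F(X_t)\cdot dW_t+\int\sqrt{\rho+\varepsilon-\lambda_\tau}\;F\cdot dB',\qquad F\in\mathcal V.$$

The first term is the terminal value $N_\tau$ of a martingale with bounded bracket. By (2.1), $\langle N\rangle_\tau=\int|F|^2\lambda_\tau$. Conditioning on $X$ gives

$$\mathbf Ee^{i\mathbb W(F)}=\mathbf E\big[e^{iN_\tau+\langle N\rangle_\tau/2}\big]\,e^{-\frac12\int|F|^2(\rho+\varepsilon)}=e^{-\frac12\int|F|^2(\rho+\varepsilon)}.$$

Hence $\sqrt{\rho+\varepsilon}\,F\mapsto\mathbb W(F)$ is an isonormal process on a subspace of $L^2(\mathbb R^2;\mathbb R^2)$. Extend it to the closure, and independently to the orthogonal complement. This yields a white noise $B$ with $\mathbb W(F)=\int\sqrt{\rho+\varepsilon}\,F\cdot dB$.

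Write $\mathbb G(g):=T^{-1/2}\int_0^T(g(X_t)-\mu(g))\,dt$. For $u=u_j(\cdot-x)$, Itô's formula and stationarity give

$$\sqrt T(\hat\rho_j-K_j*\rho)(x)=T^{-1/2}\int_0^T\nabla u(X_t)\cdot dW_t+\mathbb G(u+b\cdot\nabla u)+\frac{u(X_0)-u(X_T)}{\sqrt T}.$$

We take versions that are smooth in $x$. On $\Omega$, the remainder $r_j(x)$ then equals

$$\begin{aligned}&\mathbb G(u+b\cdot\nabla u)+\frac{u(X_0)-u(X_T)}{\sqrt T}\\&\quad+\int\big(\sqrt{\rho+\varepsilon}-\sqrt{\rho(x)+\varepsilon}\big)\nabla u\cdot dB-\mathbf 1_\Omega\int\sqrt{\rho+\varepsilon-\lambda_\tau}\;\nabla u\cdot dB'.\end{aligned}\tag{A.1}$$

### A.2. The remainder

Write $u_j=\sum_{l=0}^{n+1}u_{j,l}$, where $u_{j,l}:=u_j*(\Phi_l-\Phi_{l-1})$ and $\Phi_{-1}:=0$. Let $r_{j,l}(x)$ be (A.1) with $u=u_{j,l}(\cdot-x)$. For $j>l$, it does not depend on $j$.

Put $i:=\min(j,l)$. Each of the three terms of $\mathcal FK_j$ contributes to $\mathcal Fu_{j,l}$ a function of size $O(e^{-2l})$. It is supported in a rectangle with sides $Ce^i$ and $Ce^l$, and each differentiation gains the reciprocal of the corresponding side. (The third term contributes only if $l\le j+1$.) Consequently,

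$$|\partial^\alpha u_{j,l}|\le Ce^{(|\alpha|-1)l}\,\Upsilon,\qquad|\alpha|\le2,$$

where, with $\nu:=A+10$,

$$\Upsilon(z):=e^i\big[(1+e^i|z_1|+e^l|z_2|)^{-\nu}+(1+e^l|z_1|+e^i|z_2|)^{-\nu}\big].$$

Direct integration gives

$$\|\Upsilon\|_{L^2}\le C,\qquad\|(1+|z|)^A\Upsilon\|_\infty\le Ce^l,\qquad\|(1+|z|)\Upsilon\|_{L^{4/3}}+\big\||z|(1+|z|)\Upsilon\big\|_{L^2}\le Ce^{-l/2}.$$

By (M2), both $(1+|b(y)|)\rho(y)^{1/4}$ and $|\nabla\sqrt{\rho+\varepsilon}\,(y)|$ are at most

$$\frac C{1+|y|}\le C\,\frac{1+|y-x|}{1+|x|}.$$

For $x\in D$ and $p\geq2$, the four terms of $r_{j,l}(x)$ are therefore bounded in $L^p(\mathbf P)$ as follows.

- By Lemma 2.1, the first is at most $Cp\big(e^{-l/2}(1+|x|)^{-1}+\ell^{2A}\varepsilon\big)$.
- The second is at most $CT^{-1/2}$.
- The third is Gaussian, with standard deviation at most $Ce^{-l/2}(1+|x|)^{-1}$.
- The fourth is Gaussian given $X$, with standard deviation at most $C\sqrt\varepsilon$.

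Differentiating in $x$ multiplies these bounds by $Ce^l$. It also produces one more Gaussian term, with standard deviation at most $C(1+|x|)^{-1}$. Thus

$$\big\||r_{j,l}(x)|+e^{-l}|\nabla r_{j,l}(x)|\big\|_{L^p(\mathbf P)}\le Cp\big(e^{-l/2}(1+|x|)^{-1}+\sqrt\varepsilon\big).$$

Morrey's inequality on squares of side $e^{-l}$ gives, uniformly in $p\ge3$,

$$\|f\|_D^p\le C^pe^{2l}\int_D(|f|+e^{-l}|\nabla f|)^p.$$

Taking $p=l+4$, we obtain

$$\big(\mathbf E\|r_{j,l}\|_D^2\big)^{1/2}\le C(l+1)\big(e^{-l/2}+\ell\sqrt\varepsilon\big).$$

For each $l$ there are at most $l+2$ distinct fields $r_{j,l}$. Summing over $l$ proves the first bound of Proposition 3.2 on $\Omega$. For $j,j'\in\mathcal J$, only the levels $l\ge\ell^{3/4}$ contribute to $r_j-r_{j'}$, and their sum is $O(\ell^4\sqrt\varepsilon)$.

On $\Omega^c$, use $\|r_j\|_D\le CT^{3/2}+C\|Z_j\|_D$. By Lemma 2.5, all moments of $\|Z_j\|_D$ grow polynomially in $\ell$. By Lemma 2.3, this event contributes $O(1/T)$ to both bounds. ∎

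## APPENDIX B: PROOF OF THE UPPER BOUNDS

Fix $\rho\in\mathbb F_T$, and put $d_j:=\sqrt T(K_j*\rho-\rho)$. We have

$$\mathcal F(\Phi_n-K_j)=(\chi_n-\chi_j)\otimes(\chi_n-\chi_j).$$

Each factor is the transform of a kernel with bounded $L^1$-norm, all of whose moments vanish. Taylor's formula in the smoother direction gives $\|(\Phi_n-K_j)*\rho\|_\infty\le Ce^{-js}$. Also $\|\Phi_n*\rho-\rho\|_\infty\le Ce^{-n\min s_i}=o(T^{-1/2})$. Hence there is $J=\ell/(2s)+O(1)$ in $\mathcal J$ such that

$$\|d_j\|_\infty\le1\qquad\text{for }J\le j\le n.$$

By (3.4), there are $\bar\sigma=\sqrt{2M/\pi}\,(1+C/\ell)$ and $c\in(0,1]$ such that

$$\sigma(x)\le\frac{\bar\sigma}{1+c\min(1,e^{j_0}|x-x_0|/\ell)}.\tag{B.1}$$

Outside $D$ the loss is $o(T^{-1/2})$, by (M2). On $D$, applying (3.1) with $j'=J$ when $\hat\jmath<J$, we always have

$$\sqrt T\|\hat\rho_{\hat\jmath}-\rho\|_D\le4+C\ell\|\hat\sigma\|_\infty+\max_j\|\sigma Z_j+r_j\|_D.$$

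The second moment of the right-hand side is polynomial in $\ell$. Call an event *negligible* if its probability is $O(\ell^{-k})$ for every $k$. By the Cauchy–Schwarz inequality, negligible events can be discarded in proving (3.5). By Lemma 2.3 and Proposition 3.2, we may thus assume that

$$\|r_j-r_{j'}\|_D\le\tfrac13,\qquad\|\hat\sigma-\sigma\|_\infty\,\kappa_{j,j'}\le\tfrac13\qquad\text{for all }j<j'\text{ in }\mathcal J.\tag{B.2}$$

### B.1. The rule does not undersmooth

For $j'>J$, cover $D$ by $C\ell^6e^{2j'}$ squares of side $e^{-j'}/\ell$. Lemma 2.5(b) and the Borell–TIS inequality give

$$\mathbf P\big(\|Z_{j'}-Z_J\|_D>\kappa_{J,j'}+C\ell^{-1/2}\big)\le C\ell^6e^{-w}.$$

Together with (B.2), this shows that $J$ satisfies (3.1) outside a negligible event. We may therefore assume $\hat\jmath\le J$.

### B.2. The bias of an accepted estimator

Fix $j\in\mathcal J$ with $j<J$. Write $N:=Z_J-Z_j$, $v:=v_{j,J}$ and

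$$\kappa:=\kappa_{j,J}=2\sqrt{v(J+w/2)}.$$

Under (B.2), the event $\hat\jmath=j$ implies

$$\mathcal E_j:=\{|d_j-\sigma N|\le\sigma\kappa+5\text{ on }D\}.$$

Call $j$ *plausible* if $\mathbf P(\mathcal E_j)>e^{-w/2}$. This is a deterministic property. The selection of an implausible index is negligible, so let $j$ be plausible.

Put $a:=(|d_j|-5)_+/\bar\sigma$ and $\varsigma:=-\operatorname{sign}d_j$. Since $\sigma\le\bar\sigma$, on $\mathcal E_j$ we have

$$\varsigma(x)N(x)\le\kappa-a(x)\qquad\text{whenever }x\in D\text{ and }a(x)>0.\tag{B.3}$$

Cut $D$ by a grid of mesh $e^{-j}$ into closed cells $P_1,P_2,\dots$; there are at most $e^{2j+w}$ of them. Number them so that $a_i:=\max_{P_i}a=a(x_i)$ is nonincreasing, where $x_i\in P_i$. Set

$$z_i:=(\log i-w)/2\le j.$$

We claim that

$$a_1\le\kappa+\sqrt{vw},\qquad\text{and}\qquad a_i\le\kappa-2\sqrt{vz_i}\quad\text{if }z_i\ge w.\tag{B.4}$$

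If the first bound failed, (B.3) at $x_1$ would give $\mathbf P(\mathcal E_j)\le e^{-w/2}$.

Suppose that the second fails for some $i$. As $\kappa>2\sqrt{vz_i}$, the event $\mathcal E_j$ then forces $\varsigma N/\sqrt v\le2\sqrt{z_i}$ at all of $x_1,\dots,x_i$. Among these points, select at least $c\ell^{-4}i$ with mutual distances at least $C\ell^2e^{-j}$. By Lemma 2.5(c), the correlations between the selected variables are at most $\ell^{-2}$.

Slepian's lemma compares them with $\sqrt{1-\ell^{-2}}\,\xi_k+\ell^{-1}\xi_0$, for independent standard normal $\xi_0,\xi_1,\dots$. It gives

$$\begin{aligned}\mathbf P(\mathcal E_j)&\le\mathbf P(\xi_0<-\sqrt\ell)+\mathbf P\big(\xi_1\le2\sqrt{z_i}+2\ell^{-1/2}\big)^{c\ell^{-4}i}\\&\le e^{-\ell/2}+\exp(-c\ell^{-9/2}e^w).\end{aligned}$$

This contradicts plausibility and proves (B.4).

Next, Lemma 2.5 and the Borell–TIS inequality give $\mathbf P(\|Z_j\|_{P_i}>y)\le Ce^{-y^2/(2j)}$ for $0\le y\le4j$. For $y=2\sqrt{j(z_i+w)}$, this bound is $Ce^{-w}/i$. Summing over $i$ and $j$, we may assume that

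$$\|Z_j\|_{P_i}\le2\sqrt{j(z_i+w)}\qquad\text{for all }i.\tag{B.5}$$

We now combine (B.4) and (B.5). Write $z=z_i$, and recall that $J-v=j+O(1)$ and $j\ge\ell^{3/4}$.

*Case 1: $z<w$.* Since $\kappa\le v+J+w/2$,

$$a_i+\|Z_j\|_{P_i}\le2J-j+C\sqrt{Jw}.$$

*Case 2: $w\le z<J-\sqrt J$.* Here

$$\begin{aligned}a_i+\|Z_j\|_{P_i}&\le2\sqrt v(\sqrt J-\sqrt z)+2\sqrt{Jz}+w+w\sqrt{j/z}\\&=2J-2(\sqrt J-\sqrt v)(\sqrt J-\sqrt z)+w+w\sqrt{j/z}\\&\le2J-\frac{(J-v)(J-z)}{2J}+w+w\sqrt{j/z}.\end{aligned}$$

If $z<J/2$, this is at most $2J-j/5+w+\sqrt{jw}$. If $z\ge J/2$, then $j\ge J/2$, and it is at most $2J-\sqrt J/5+3w$.

*Case 3: $z\ge J-\sqrt J$.* Then (B.4) gives $a_i\le4\sqrt v\le C\sqrt{J-j}$.

In Cases 1 and 2, the bound is at most $2J-\sqrt J/10\le m(J-j_0)$. On each $P_i$ we have $\sqrt T|\hat\rho_j-\rho|\le5+\bar\sigma a_i+\sigma|Z_j|+|r_j|$. Hence, outside a negligible event,

$$\sqrt T\|\hat\rho_{\hat\jmath}-\rho\|_D\le\bar\sigma\max\{m(J-j_0),S\}+5+\max_j\|r_j\|_D,\tag{B.6}$$

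where

$$S:=\max_{j\in\mathcal J,\ j\le J}\big(\|\sigma Z_j\|_D/\bar\sigma+C\sqrt{J-j}\big).$$

This bound also covers $\hat\jmath=J$.

### B.3. The Gaussian maximum

Cover $D$ by the squares $Q_k:=y_k+e^{-j_0}[0,1]^2$, where $y_k:=x_0+e^{-j_0}k$, $k\in\mathbb Z^2$, $|k|\le\ell^3$. By Lemma 2.5, the field $Z_j-Z_{j_0}(y_k)$ has depth $j-j_0$ on $Q_k$, and

$$\operatorname{Var}\big(Z_{j_0}(y_k)-Z_{j_0}(x_0)\big)\le C\log(2+|k|).$$

Define

$$\zeta_{j,k}:=\|Z_j-Z_{j_0}(y_k)\|_{Q_k}-m(j-j_0)+|Z_{j_0}(y_k)-Z_{j_0}(x_0)|.$$

Lemma 2.4 and the Cauchy–Schwarz inequality give $\mathbf Ee^{c\zeta_{j,k}}\le C(2+|k|)^C$.

Put $U:=m(J-j_0)+|Z_{j_0}(x_0)|$. Then $U\ge J$ and

$$\|Z_j\|_{Q_k}\le U-(J-j)+\zeta_{j,k}.$$

By (B.1), $\sigma/\bar\sigma\le(1+\delta_k)^{-1}$ on $Q_k$, where $\delta_k:=c\min(1,(|k|-2)_+/\ell)$. Therefore

$$\begin{aligned}\mathbf E(S-U)_+&\le\sum_{j,k}\mathbf E\big(\zeta_{j,k}+2C\sqrt{J-j}-(J-j)-\delta_kJ\big)_+\\&\le C\sum_{j\le J}e^{-c(J-j)}\sum_{|k|\le\ell^3}(2+|k|)^Ce^{-c\min(\ell,|k|)}\le C.\end{aligned}$$

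Finally, $\operatorname{Var}Z_{j_0}(x_0)=j_0+O(1)$, so $\mathbf EU=\mathfrak m_T+O(1)$. Taking expectations in (B.6) proves (3.5). ∎

## APPENDIX C: PROOF OF THE LOWER BOUNDS

To obtain the $\log\log T$ terms, the prior must reach the resolution $T^{-1/(2s)}$ up to a constant factor. We therefore use bounded priors.

### C.1. A bound for hyperrectangles

Reduction to hyperrectangles is classical for quadratic loss [8]. The following reflection argument applies to any norm.

**Lemma C.1.** *Observe $Y=\theta+\xi$, where $\xi$ is a standard normal vector and $\theta\in\Theta:=\prod_k[-R_k,R_k]$. Let $H$ be a linear map into a normed space. Every randomised estimator $\hat H$ satisfies*

$$\sup_{\theta\in\Theta}\mathbf E\|\hat H-H\theta\|\ge\mathbf E\|H\eta\|,\qquad\eta_k:=\xi_k(1-|\xi_k|/R_k)_+.$$

*Proof.* Let $\theta$ be uniform on $\Theta$, and put $\xi_k':=\xi_k\mathbf 1\{|\theta_k+2\xi_k|\le R_k\}$. The map $(\theta,\xi)\mapsto(\theta+2\xi',\xi-2\xi')$ is a measure-preserving involution which fixes $Y$. The Bayes risk thus equals

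$$\tfrac12\mathbf E\big(\|\hat H-H\theta\|+\|\hat H-H\theta-2H\xi'\|\big)\ge\mathbf E\|H\xi'\|.$$

Since $\mathbf E[\xi'\mid\xi]=\eta$, Jensen's inequality concludes the proof. ∎

### C.2. The submodel

We use a band-limited frame in the manner of Frazier and Jawerth [9], normalised for the Dirichlet energy. Take a smooth real radial function $\psi$, supported in $\{1/4\le|\omega|\le3\}$, with $\sum_{j\in\mathbb Z}\psi(e^{-j}\omega)^2=1$ for $\omega\ne0$. Define $\phi$ by $\mathcal F\phi=\psi/|\omega|$, and put $\phi_{j,k}(x):=\phi(e^jx-k)$ for $k\in\mathbb Z^2$.

For a finite sum $f_\theta=\sum\theta_{j,k}\phi_{j,k}$,

$$|\omega|\,\mathcal Ff_\theta(\omega)=\sum_j\psi(e^{-j}\omega)\,e^{-j}\sum_k\theta_{j,k}\exp(-ie^{-j}k\cdot\omega).$$

The Cauchy–Schwarz inequality in $j$, followed by Parseval's identity on $e^j[-\pi,\pi]^2$, gives

$$\int|\nabla f_\theta|^2dx\le|\theta|^2.\tag{C.1}$$

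Parseval's identity also gives

$$2\pi\sum_{k\in\mathbb Z^2}\phi(x-k)\phi(y-k)=\Gamma(x-y),\qquad\Gamma(z):=\frac1{2\pi}\int\frac{\psi(\omega)^2}{|\omega|^2}e^{i\omega\cdot z}d\omega.\tag{C.2}$$

Here $\Gamma$ is a Schwartz function, and the partition of unity implies $\Gamma(0)=1$.

In this appendix, $J:=\lfloor\ell/(2s)\rfloor-C_*$, where $C_*$ is a large fixed integer. Use the indices $0\le j\le J$ and $|k|\le T$, and let $\Theta$ be given by

$$|\theta_{j,k}|\le R_j:=(J-j+1)^2.$$

With $\gamma:=(1-\ell^{-2})^{1/2}$, define

$$\rho_*(x):=\gamma^2\rho_0(x_0+\gamma(x-x_0)),\qquad g_\theta:=\frac{2f_\theta}{\sqrt{MT}},\qquad\rho^\theta:=\frac{\rho_*e^{g_\theta}}{\int\rho_*e^{g_\theta}}.$$

The sums $\sum_k|\partial^\alpha\phi(\cdot-k)|$ are bounded. Hence, uniformly on $\Theta$,

$$\|g_\theta\|_\infty\le C\ell^3T^{-1/2},\qquad\|\nabla g_\theta\|_\infty\le Ce^JT^{-1/2}=o(1),\qquad\|g_\theta\|_{\mathbf s}\le Ce^{-sC_*}.$$

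The product rule gives $\|\rho^\theta\|_{\mathbf s}\le L_0(1+Ce^{-sC_*})\le L$ once $C_*$ is large. The dilation and the tilt change the constants in (M1) and (M2) by factors $1+o(1)$. Moreover,

$$\|\rho^\theta\|_\infty\le M-2\varepsilon,\qquad\|\rho^\theta-\rho_0\|_\infty\le C\ell^{-2}.$$

Thus $\rho^\theta\in\mathbb F_T$ in both theorems. Uniformly in $x$ and $\theta\in\Theta$,

$$\sqrt T(\rho^\theta-\rho_*)=H\theta+o(1),\qquad H\theta:=\frac{2\rho_*}{\sqrt M}\Big(f_\theta-\int f_\theta\,\rho_*\Big).\tag{C.3}$$

### C.3. Reduction to a Gaussian shift

Let $\hat\rho$ be any estimator. On the submodel, we may assume that it takes values in $[0,M]$. If $b_*$ is the drift associated with $\rho_*$, then $\rho^\theta$ has drift $b_*+\nabla f_\theta/\sqrt{MT}$. Let $\mathbf P_\theta'$ be the law of the diffusion with this drift and initial density $\rho_*$. The stationary law has density at least $1-\varepsilon$ with respect to $\mathbf P_\theta'$.

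Put $\tau:=T\wedge\inf\{t:\sup_y\lambda_t(y)\ge M\}$. This stopping time does not depend on $\theta$. Since $\rho^\theta\le M-2\varepsilon$, Lemma 2.3 gives

$$\mathcal R_T(\hat\rho,\rho^\theta)\ge(1-\varepsilon)\,\mathbf E_\theta'\|\hat\rho\,\mathbf 1_{\{\tau=T\}}-\rho^\theta\|_\infty-CT^{-10}.\tag{C.4}$$

The estimator on the right depends only on the stopped path. By Girsanov's theorem, that path has likelihood ratio $\exp(\theta\cdot Y_1-\frac12\theta^\top I\theta)$ with respect to $\mathbf P_0'$, where $Y_1$ and $I$ are observable. By (2.1) and (C.1), for every real vector $\theta$,

$$\theta^\top I\theta=\frac1{MT}\int_0^\tau|\nabla f_\theta(X_t)|^2dt=\frac1M\int|\nabla f_\theta|^2\lambda_\tau\le|\theta|^2.$$

Give the statistician a further observation $Y_2$ whose conditional law is $\mathcal N((\mathrm{Id}-I)\theta,\mathrm{Id}-I)$. With $Y:=Y_1+Y_2$, the joint likelihood ratio is $\exp(\theta\cdot Y-|\theta|^2/2)$ for every real vector $\theta$. Hence $Y$ is sufficient and has law $\mathcal N(\theta,\mathrm{Id})$. Lemma C.1, (C.3) and (C.4) now yield

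$$\sqrt T\sup_{\rho\in\mathbb F_T}\mathcal R_T(\hat\rho,\rho)\ge(1-\varepsilon)\,\mathbf E\|H\eta\|_\infty-o(1).$$

The $\eta_{j,k}$ are independent and centred, with variance at most one. Furthermore,

$$\max_k\Big|\int\phi_{j,k}\,\rho_*\Big|\le Ce^{-2j},\qquad\sum_k\Big|\int\phi_{j,k}\,\rho_*\Big|\le C.$$

It follows that $\mathbf E|\int f_\eta\,\rho_*|\le C$. By (3.3), $\rho_*\ge M(1-C/\ell)$ on $Q_0$. Therefore

$$\mathbf E\|H\eta\|_\infty\ge\sqrt{2M/\pi}\,(1-C/\ell)\,\mathbf E\|\sqrt{2\pi}f_\eta\|_{Q_0}-C,$$

and (3.6) follows from the next lemma.

### C.4. The maximum of the truncated field

**Lemma C.2.** $\mathbf E\|\sqrt{2\pi}f_\eta\|_{Q_0}\ge\mathfrak m_T-C$.

*Proof.* Split the Gaussian field as $\sqrt{2\pi}f_\xi=G_0+G$, where $G_0$ collects the levels $j<j_0$. On $Q_0$, the restriction $|k|\le T$ changes covariances by $o(1)$. By (C.2), $G$ has depth $J-j_0$ on $Q_0$, and

$$\operatorname{Var}G_0(x_0)=j_0+o(1),\qquad\sup_{x\in Q_0}\mathbf E|G_0(x)-G_0(x_0)|\le C.$$

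Let $\varsigma:=\operatorname{sign}G_0(x_0)$, and let $x^*$ be a measurably chosen maximiser of $\varsigma G$ on $Q_0$. By symmetry, the variables $\varsigma\xi_{j,k}$, $j\ge j_0$, are independent standard normals, and they are independent of the lower levels. So $x^*$ is independent of the lower levels too. Lemma 2.4 gives

$$\mathbf E\big[\varsigma\sqrt{2\pi}f_\xi(x^*)\big]\ge\mathbf E|G_0(x_0)|+m(J-j_0)-C\ge\mathfrak m_T-C.$$

We have $|\xi_{j,k}-\eta_{j,k}|\le\xi_{j,k}^2/R_j$ and $\sum_jR_j^{-1}\le2$. It therefore remains to show that, uniformly in $j$,

$$\mathbf E\sum_k\xi_{j,k}^2\,|\phi(e^jx^*-k)|\le C.\tag{C.5}$$

For $j<j_0$, this follows from independence. Let $j\ge j_0$. Replacing $\xi$ by $\varsigma\xi$, we may take $\varsigma=1$. Set $k^*:=\lfloor e^jx^*\rfloor$ coordinatewise, and put $\xi_{j,k}:=0$ for $|k|>T$. Since $\phi$ decays rapidly, it suffices to prove

$$\mathbf E\,\xi_{j,k^*+p}^2\le C\qquad\text{uniformly in }j\text{ and }p\in\mathbb Z^2.$$

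Take a smooth function $\vartheta$ which equals $1$ on $[0,1]^2$ and is supported in $(-\frac12,\frac32)^2$. For each of the four cosets $\Lambda$ of $2\mathbb Z^2$ in $\mathbb Z^2$, define

$$F_\Lambda(x):=\sum_{k\in\Lambda}\xi_{j,k+p}\,\vartheta(e^jx-k).$$

The covariances of $F_\Lambda$ with itself and with $G$ are uniformly bounded, and $\mathbf E(F_\Lambda(x)-F_\Lambda(y))^2\le Ce^j|x-y|$. Thus $G+F_\Lambda$ and $G-F_\Lambda$ also have depth $J-j_0$ on $Q_0$, uniformly in $j$ and $p$. Now

$$|F_\Lambda(x^*)|\le\max_\pm\max_{Q_0}(G\pm F_\Lambda)-\max_{Q_0}G.$$

By Lemma 2.4, all three maxima lie within a bounded $L^2$-distance of $m(J-j_0)$. Hence $\mathbf EF_\Lambda(x^*)^2\le C$. Finally, $\xi_{j,k^*+p}=F_\Lambda(x^*)$ for the coset containing $k^*$. This proves (C.5). ∎

This establishes (3.6) and completes the proofs of Theorems 3.3 and 3.4.
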